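# Automata Teams Can Learn What None of Their Members Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of automata is formed by running a state merging algorithm several times in random orders and letting the outputs vote. We ask whether the vote is only a substitute for a good merging order, and we prove that it is not. For a class of languages with polynomial size *NFAs* and a fixed distribution, a team reaches vanishing error from polynomially many random examples, while every *DFA* of subexponential size has error $1/2-o(1)$. The reason is that, on suitably encoded data, the vote computes a kernel classifier. We also give a fixed regular target for which the vote makes no error and every merging order has error close to $1/4$ or more, over an exponentially long range of sample sizes.

**Keywords:** *DFA* learning, Automata teams, State merging, Kernels.

## 1 Introduction

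Gold [5] showed that a *DFA* can be recovered from a well chosen sample of polynomial size. For other samples, the usual algorithms merge states of the prefix tree as long as the result stays consistent. *RPNI* [11] does so in a fixed order, and *Blue-Fringe EDSM* [10] in an order given by a score. The effect of the order on characteristic sets was studied in [7] and [3].

García, Vázquez de Parga, López and Ruiz [4] proposed to leave the order arbitrary, to run the resulting algorithm *GRBM* many times, and to classify by a vote. Their teams outperform *Blue-Fringe EDSM* in experiments. On targets given by *NFAs*, the weighted vote also beats the smallest member of the team by about six points. Their theorems, however, concern single runs that output the target. This leaves a question: *can the vote learn something that no run learns, even with the best order chosen in hindsight?*

Results on other ensembles do not answer it. Boosting [12] combines weak hypotheses into a strong one, but it changes the training distribution between rounds. The members of a team all receive the same sample and all fit it perfectly. Kontorovich and Nadler [8] learn regular languages with a kernel defined by averaging over automata, but they do not merge states. We know of no earlier proof that a vote of state merging runs needs less data than the best run.

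We prove that the gap can be exponential, and that it holds against all *DFAs*, however they are obtained (Proposition 3). The main step shows that, on encoded examples $(x_i,y_i)$, the unmodified *GRBM* has an expected vote approximately proportional to $\sum_i y_iK(x,x_i)$. Here $K$ is the kernel of any prescribed family of automata closed under complement (Proposition 2). We then separate the vote from every merging order for one fixed target (Proposition 4). In both separations the distributions are constructed for the purpose.

Some of the ideas come from earlier work. Breiman [1] related ensembles of random trees to kernels. The linear case of the rule above is the averaging algorithm studied by Servedio [13]. The lower bound for *DFAs* is the standard one-way communication bound for the index function (see [9]). Testing transitions one after another along a single word goes back to Hennie [6], and samples built along a single word are used for hardness results in [2].

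## 2 Definitions and Notation

A *sample* is a finite set of words, each with one label, $+1$ (positive) or $-1$ (negative). For an automaton $A$ we write $A(w)=+1$ if $A$ accepts $w$, and $A(w)=-1$ otherwise. Undefined transitions and undefined outputs reject. The *error* of a classifier under a distribution is the probability that it disagrees with the target language.

*GRBM* [4] starts from the prefix tree Moore machine of the sample, with the root coloured red. The non-red successors of red states are blue. At each step it chooses a blue state and scans the red states. It merges the blue state with the first red state for which the deterministic merge is consistent. If there is none, the blue state is promoted to red. The algorithm stops when no blue state is left.

A *run* is any execution of this scheme. Runs include those of *Blue-Fringe*, with any score, and of *RPNI* on the same prefix tree. In a *random run*, the red states are scanned in a fresh uniformly random order once the blue state has been chosen. The merge is then uniform among the consistent ones. Our results hold for every rule, random or not, for choosing the blue state.

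A *team* consists of the outputs of independent random runs on the same sample. Its *fair vote* is the majority answer. Its *weighted votes* give each member a weight inverse to its number of states or to the square of that number. We write $V(w)$ for the expectation of $A(w)$, where $A$ is the output of a random run.

During a run, the machine consists of the red states, the transitions between them, and trees hanging from them. We call the transitions between red states *settled*. Read a word along settled transitions for as long as possible. Its *position* is the pair $(p,w')$ formed by the red state reached and the unread suffix. The states of the machine are the positions of the prefixes of the sample. Hence:

- The blue states correspond to the unsettled transitions $(p,\sigma)$ such that some sample word has a position $(p,\sigma w')$.
- Merging this blue state with a red state $q$ settles $(p,\sigma)$ with target $q$. The merge is consistent if and only if, afterwards, no positive word has the same position as a negative word.
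- Words with equal positions keep equal positions. So if a set of transitions is consistent, every subset of it is consistent.

We use Hoeffding's inequality in the following form. The mean of $T$ independent variables in $[-1,1]$ exceeds its expectation by $d$ or more with probability at most $e^{-Td^2/2}$, and likewise from below.

## 3 Samples that Force a Frame

We first show that about $\sqrt N$ examples can make every run build a given automaton with more than $N$ states. Most transitions of this automaton stay unsettled, and they will later absorb the rest of the data.

Let $A_1,\dots,A_k$ be *DFAs*, possibly partial, over an alphabet $\Gamma$. Let $Q=\{0,\dots,s-1\}$ be the disjoint union of their state sets and of two extra elements $0$ and $1$. We consider $g=|\Gamma|+3$ *operations* from $Q$ to $Q\cup\{\bot\}$:

- $\mathit{start}$ sends the states of each $A_h$ to its initial state, and sends $0$ and $1$ to the initial state of $A_1$.
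- Each $\sigma\in\Gamma$ applies the transitions on $\sigma$, and gives $\bot$ where there is none.
- $\mathit{end}$ sends the final states to $0$ and everything else to $1$.
- $\mathit{home}$ sends everything to $\bot$.

Number the operations $f_0,\dots,f_{g-1}$, with $f_0=\mathit{start}$. Let $t=kgs$, let $r$ be any positive multiple of $t$, and put $N=r^2$ and $M=N+t$.

**Definition 1.** The *frame* is a partial automaton over $\{\#,a\}$ with states $0,\dots,M-1$ and initial state $0$. The letter $\#$ takes $i$ to $i+1$, except that it takes $M-1$ to $N$. The states below $N$ form the *tail*. The states $\bar j=N+j$, for $0\le j<t$, form the *cycle*.

The letter $a$ is defined on the cycle only. For $0\le o<g$ and $q\in Q$, it takes $\overline{os+q}$ to $\overline{f_o(q)}$, or to the state $0$ if $f_o(q)=\bot$. It takes each of the other $t-gs$ cycle states to some $\bar q$ with $q$ an initial state, as specified below.

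The states $N-r+1,\dots,N$ are positive. The cycle states other than $\bar0=N$ are negative.

The word $[f_o]=\#^{os}a$, read from $\bar q$ with $q\in Q$, performs the operation $f_o$. Since $t$ divides $N$, the word $\#^N$ takes every state $i$ to $\overline{i\bmod t}$. So $\pi=\#^Na\#^N$ takes every state to some $\bar q$ with $q\in Q$. Therefore $\pi[\mathit{start}]$ takes each state $i$ to the initial state of some automaton $A_{h(i)}$.

We choose the remaining $(k-1)gs$ transitions so that $h$ takes each value on exactly $gs$ cycle states. This is possible because it takes each value at most $gs$ times on the first $gs$ of them. As $t$ divides $M$, the function $h$ then takes each value on exactly $M/k$ states of the frame.

For $x=\sigma_1\cdots\sigma_\ell\in\Gamma^*$ define
$$\rho=\pi[\mathit{home}],\qquad \mathrm{ev}(x)=\pi[\mathit{start}][\sigma_1]\cdots[\sigma_\ell][\mathit{end}].$$
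The word $\rho$ takes every state to $0$. The map $\mathrm{ev}$ is injective. If $A_{h(i)}$ can read $x$, then $\mathrm{ev}(x)$ takes $i$ to the positive state $\bar0$ when $A_{h(i)}$ accepts $x$, and to the negative state $\bar1$ otherwise.

**Definition 2.** Let $u_0=\#^Ma$. For $0<j<t$, let $u_j=u_{j-1}\#^{d_j}a$, where $d_j<M$ is chosen so that the last $a$ is read at $\bar j$. Let $u=u_{t-1}\rho$. The sample $D_0$ consists of the following words, each labelled as the state it reaches in the frame:

1. The words $\#^p$ for $N-r<p\le N+2r$, and the negative words $\#^{N+1+lr}$ for $0\le l\le r$.
2. For each $j$ such that $a$ takes $\bar j$ to $0$, the positive words $u_j\#^{N-1}$ and $u_j\#^N$.
3. For each $j$ such that $a$ takes $\bar j$ to some $\bar q$, the positive word $u_j\#^{t-q}$ and the negative words $u_j\#^{1+lr}$ for $0\le l\le r$.

Thus $D_0$ has $O(t\sqrt N)$ words, of length $O(tN)$.

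**Proposition 1.** *Let a sample consist of $D_0$ and of further words that all begin with $ua$. Then every run starts by building the frame.*

*Proof.* The frame is consistent with the sample. It reads the words of $D_0$ completely, with the right labels. Each further word $uaw$ has position $(0,aw)$, and these positions are distinct. So every merge that agrees with the frame is consistent. We show that there is just one blue state at each step and that all other merges are inconsistent.

1. Suppose that the red states form a $\#$-path $0,\dots,i$ with $i<M$. Every sample word is a power of $\#$ or begins with $\#^M$, so the only blue state is $(i,\#)$. Merging it with $j\le i$ creates a cycle of length $d=i+1-j$, where $j+d\le M$. The words $\#^p$ and $\#^{p+d}$ then have the same position for every $p\ge j$. If $(j,d)\ne(N,t)$, we can make the first positive and the second negative:
   - If $d<t$, take $p=M$.
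   - If $t\le d\le2r$, then $j\le N-1$. Take $p\in\{N-1,N\}$ such that $t$ does not divide $p+d$.
   - If $d>2r$, then $j\le N-r$. Take $p$ with $N-r<p\le N$ and $p+d\equiv1\pmod r$. Then $p+d=N+1+lr$, and $0\le l\le r$ because $d\le N+t$.

   So states are promoted until the path has $M$ states, and then the cycle is closed at $N$.

2. Suppose now that the $a$-transitions of $\bar0,\dots,\overline{j-1}$ are also settled as in the frame. Every word that is not yet read completely begins with $u_j$, so the only blue state is $(\bar j,a)$. The words in item 1 of Definition 2 have already given all positive and negative states of the frame their labels.

   If the target in the frame is $0$, consider any state $i\ge1$. From $i$, the words $\#^{N-1}$ and $\#^N$ reach consecutive cycle states. One of these is negative, which contradicts item 2.

   If the target in the frame is $\bar q$, then $\#^{t-q}$ takes every other cycle state to a negative state. For every tail state $i$, some $\#^{1+lr}$ with $0\le l\le r$ takes $i$ to one of the positive states $N-r+1,\dots,N$. Both contradict item 3. ∎

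## 4 The Vote of a Team Can Compute a Kernel Classifier

In this section $A_1,\dots,A_k$ are complete and come in complementary pairs. Their *kernel* is
$$K(x,x')=\frac1k\sum_{h=1}^kA_h(x)A_h(x').$$
We add a third letter $b$ and define, with the products taken in increasing order,
$$v=u\prod_{e=0}^{N-1}(\#^ea\rho),\qquad w_0=v\prod_{p=0}^{M-1}(\#^pb\rho).$$
Let $D_1$ be $D_0$ together with the negative word $w_0$.

**Definition 3.** The *encoding* of $x\in\Gamma^*$ in the *slot* $e\in\{0,\dots,N-1\}$ is
$$\langle e,x\rangle=v\,\#^e\,a\,b\,\mathrm{ev}(x).$$

Consider examples $\langle e_i,x_i\rangle$ with labels $y_i$, for $1\le i\le m$. Given a map $\varphi$ from slots to states of the frame, the *bucket* of a state $p$ is $\{i:\varphi(e_i)=p\}$. An automaton $A_h$ *fits* a set of examples if $A_h(x_i)=y_i$ for all of them.

Let $\beta$ be the probability, for uniformly random $\varphi$, that some bucket is fitted by no $A_h$. Let $\kappa$ be the number of pairs $i<i'$ with $e_i=e_{i'}$.

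**Proposition 2.** *Let the sample consist of $D_1$ and these examples, and suppose that no $x$ occurs with both labels. For every $x\in\Gamma^*$ and every slot $e\notin\{e_1,\dots,e_m\}$,*
$$\Bigl|\,M\cdot V(\langle e,x\rangle)-\sum_{i=1}^my_iK(x,x_i)\Bigr|\le3\kappa+\frac{2m^2}{M}+2M\beta .$$
*Moreover, a random run outputs at least $M$ states, and exactly $M$ with probability at least $1-\beta$.*

*Proof.* By Proposition 1, the run first builds the frame.

1. *The run next draws a uniformly random map $\varphi$.* All words outside $D_0$ begin with $v$. So the transitions $(0,a),\dots,(N-1,a)$ become blue in this order, and each is the only blue state at its turn. Let $\varphi(e')$ be the target given to $(e',a)$.

   Every map $\varphi$ is consistent. Indeed, example $i$ gets the position $(\varphi(e_i),b\,\mathrm{ev}(x_i))$, and equal words $x_i$ have equal labels. The unread part of $w_0$ contains several letters $b$, so it differs from all these suffixes. Hence all $M$ red states are available at each of the $N$ steps, and $\varphi$ is uniform.

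2. *Each bucket then receives a uniformly random automaton that fits it.* Suppose that every bucket is fitted by some $A_h$. Only $b$-transitions are left. Settling $(p,b)$ with target $j$ takes each example $i$ in the bucket of $p$ to $\bar0$ or $\bar1$, according to $A_{h(j)}(x_i)$. It moves no other example.

   The word $w_0$ never causes a conflict. Its unread part contains several letters $b$, or equals $b\rho$, or is empty. In the second case $\rho\ne\mathrm{ev}(x_i)$. In the third case $w_0$ ends at $0$, where no positive word ends.

   So the merge is consistent exactly when $A_{h(j)}$ fits the bucket, whichever $b$-transitions were settled before. No state is promoted, and $w_0$ ensures that all $M$ transitions on $b$ are settled. Since $h$ takes all values equally often, $A_{h(j)}$ is uniform among the automata that fit. This also proves the last claim.

3. *We compute the vote.* Let $I$ be the bucket of $\varphi(e)$. Let $G\in[-1,1]$ be the expected answer on $\langle e,x\rangle$ given $\varphi$, and put
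$$Z=\sum_{i\in I}y_iK(x,x_i).$$
   Each $i$ lies in $I$ with probability $1/M$, so $M\cdot\mathbb E Z=\sum_iy_iK(x,x_i)$.

   If all buckets are fitted, $G$ is the mean of $A_h(x)$ over the automata that fit $I$. For $I=\emptyset$ this mean is $0$, because the automata come in complementary pairs. For $I=\{i\}$ exactly half of them fit, and the mean is
$$\frac1k\sum_hA_h(x)\bigl(1+y_iA_h(x_i)\bigr)=y_iK(x,x_i).$$
   So when $|I|\le1$ we have $G=Z$ if all buckets are fitted, and $|G-Z|\le2$ otherwise. When $|I|\ge2$ we have $|G-Z|\le1+|I|\le3\binom{|I|}2$.

   Two examples both lie in $I$ with probability $1/M$ if their slots are equal, and $1/M^2$ if not. Therefore
$$|\mathbb EG-\mathbb EZ|\le2\beta+3\Bigl(\frac\kappa M+\frac{m^2}{2M^2}\Bigr).$$
   Since $\mathbb EG=V(\langle e,x\rangle)$, multiplying by $M$ gives the bound. ∎

*Example 1.* Let $\Gamma=\{+1,-1\}$ and consider words of length $n$. Take the $2n$ automata that return one letter of the word or its negation. Then $K(x,x')=x\cdot x'/n$. Up to the error term, the expected vote is proportional to $x\cdot\sum_iy_ix_i$, which is the averaging rule of [13]. When $m$ is much smaller than $M$, a typical member answers a test word without using any of the labels $y_i$. The sum appears only when the members vote.

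## 5 Teams Learn Languages that No Small DFA Approximates

Fix constants $0<\gamma<1/4$ and $0\le\eta<1/2$, and let $\Gamma=\{+1,-1\}$. An *instance* is a word $x=\xi\chi$, where $\xi,\chi\in\Gamma^n$ and $\chi$ has exactly one letter $+1$. If this letter is $\chi_j$, then for $z\in\Gamma^n$ we define
$$F_z(x)=z_j\xi_j .$$

We use $k=4n$ complete automata, in complementary pairs, that compute $\pm\xi_l$ and $\pm\xi_l\chi_l$ on instances, for $1\le l\le n$. Each needs $O(n)$ states, so $t=O(n^3)$. Take $r=t\lceil n^{3/\gamma}\rceil$. Then $N$ is polynomial in $n$, and $N^\gamma\ge n^6$.

**Definition 4.** The language $L_z\subseteq\{\#,a,b\}^*$ consists of the positive words of $D_1$ and the encodings $\langle e,x\rangle$ of the instances with $F_z(x)=+1$. The distribution $P_n$ draws a uniform word of $D_1$ with probability $1/n$. Otherwise it draws $\langle e,x\rangle$, where the slot and the instance are uniform and independent.

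All these words have polynomial length. The language $L_z$ has an *NFA* of polynomial size, which guesses $j$. Neither $P_n$ nor the labelled set $D_1$ depends on $z$, so $z$ has to be learned from the encoded instances. We allow their training labels to be flipped independently with probability $\eta$. The usual noise-free setting is $\eta=0$.

**Proposition 3.** *For every $z$, the following hold for the target $L_z$ and the distribution $P_n$.*

*(a) Draw $m$ examples, where $N^{1/2+\gamma}\le m\le N^{1-\gamma}$, and form a team of $T\ge N^3$ random runs. With probability $1-o(1)$ as $n\to\infty$, the fair vote and both weighted votes have error at most $n^{-6}$.*

*(b) Every DFA with $S$ states has error at least*
$$\frac12-\frac1n-\sqrt{\frac{\ln(S+1)}{2n}} .$$

*In particular, every member of the team has error at least $1/2-o(1)$. Any algorithm that merges the prefix tree into one DFA needs $2^{\Omega(n)}$ examples to reach error $0.49$.*

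*Proof.* (a) Put $\theta=1-2\eta$ and $c=\lceil4/\gamma\rceil$. Each of the events in steps 1 to 4 has probability $1-o(1)$.

1. *The sample contains $D_1$ and $m'\ge m/2$ encoded instances.* Each word of $D_1$ has probability $\Omega(1/(n^4\sqrt N))$, and $m\ge n^6\sqrt N$. So it is missed with probability $e^{-\Omega(n^2)}$, and a union bound applies. The bound on $m'$ follows from Hoeffding's inequality. From now on we condition on the draws from $D_1$. The other $m'$ examples remain independent.

2. *Any $c$ examples are fitted by some automaton.* Fix $c$ examples and a pattern of $c$ signs. The probability that no coordinate $\xi_l$ shows this pattern on them is $(1-2^{-c})^n$. There are at most $(2m)^c$ choices of examples and pattern, which is polynomially many. This event also implies that no instance occurs with both labels.

3. *We have $\kappa\le m/n^3$ and $\beta\le N^{-2}$.* The first bound follows from Markov's inequality, since $\mathbb E\kappa\le m^2/N\le m/n^6$.

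   For the second, fix $c+1$ examples and reveal their slots and $\varphi$-values in turn. Each example after the first repeats an earlier slot with probability at most $c/N$. If it does not, it joins the bucket of the first with probability $1/M$. So, over the slots and $\varphi$, some bucket has more than $c$ examples with probability at most
$$m^{c+1}\Bigl(\frac{c+1}N\Bigr)^c=O(mN^{-\gamma c})=O(N^{-3}).$$
   Apply Markov's inequality over the slots. By step 2, buckets with at most $c$ examples are fitted.

4. *The empirical correlations are accurate.* Let $\mu_h=\mathbb E[y_iA_h(x_i)]$ and $\hat\mu_h=\frac1{m'}\sum_iy_iA_h(x_i)$. Since $m'\ge n^6/2$, Hoeffding's inequality gives $|\hat\mu_h-\mu_h|\le\theta/(4n^2)$ for all $h$.

5. *The expected vote has the right sign.* The automata for $\xi_l$ and for $\xi_l\chi_l$ both have $\mu_h=\theta z_l/n$, and their complements have the opposite value. Hence, for every instance $x=\xi\chi$,
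$$\frac1k\sum_h\mu_hA_h(x)=\frac2{4n}\sum_{l=1}^n\frac{\theta z_l}n\,\xi_l(1+\chi_l)=\frac{\theta F_z(x)}{n^2}.$$
   Also $\sum_iy_iK(x,x_i)=\frac{m'}k\sum_h\hat\mu_hA_h(x)$. Steps 1 and 4 now give
$$F_z(x)\sum_iy_iK(x,x_i)\ge\frac{3\theta m}{8n^2}.$$
   By step 3, the error term of Proposition 2 is $O(m/n^3)$. So for large $n$, for every instance $x$ and every slot $e$ that does not occur in the sample,
$$F_z(x)\,V(\langle e,x\rangle)\ge\frac{\theta m}{4n^2M}\ge\frac2N .$$

6. *The team follows the expected vote.* Scale the weights so that an automaton with $M$ states has weight $1$. By Proposition 2, the weight of a member is at most $1$, and it equals $1$ with probability at least $1-\beta$. So under each of the three rules, its weighted answer times $F_z(x)$ lies in $[-1,1]$ and has expectation at least $2/N-\beta\ge1/N$.

   By Hoeffding's inequality, the vote on $\langle e,x\rangle$ is wrong or tied with probability at most $e^{-T/(2N^2)}\le e^{-N/2}$. There are at most $Nn2^n$ such words, so with probability $1-o(1)$ the vote is right on all of them.

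   Every member is right on $D_1$. Errors can therefore occur only in slots that appear in the sample, and these have probability at most $m/N\le n^{-6}$.

(b) Complete the *DFA* with a sink, and fix a slot $e$. Let $q(\xi)$ be the state reached after reading $\langle e,\xi\chi\rangle$ up to the end of $[\xi_n]$. For each state $q$, let $\omega^q\in\{\pm1\}^n$ list the answers obtained from $q$ on the $n$ possible continuations. The vector $\zeta=(z_j\xi_j)_j$ is uniform. The correlation between the *DFA* and $F_z$ in this slot is
$$\frac1n\,\mathbb E\bigl[\omega^{q(\xi)}\cdot\zeta\bigr]\le\frac1n\,\mathbb E\max_q\,\omega^q\cdot\zeta .$$
For $\tau>0$, Jensen's inequality gives
$$\exp\Bigl(\tau\,\mathbb E\max_q\omega^q\cdot\zeta\Bigr)\le(S+1)(\cosh\tau)^n\le(S+1)e^{n\tau^2/2}.$$
Taking $\tau=\sqrt{2\ln(S+1)/n}$ bounds the correlation by $\sqrt{2\ln(S+1)/n}$. So the error in each slot is at least $1/2-\sqrt{\ln(S+1)/(2n)}$. Since $D_1$ has probability $1/n$, (b) follows.

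The last claims hold because the prefix tree of $m$ examples has at most $m\cdot n^{O(1)}$ states. ∎

The number of members has to grow with $n$. A vote of $T$ members is computed by their product, which has $n^{O(T)}$ states. By (b), error below $0.49$ requires $T=\Omega(n/\log n)$.

## 6 No Merging Order Replaces the Vote, Even for a Fixed Target

The targets of Proposition 3 have no small *DFA*, and the sample size lies in a polynomial range. A smaller gap between the vote and the best run remains for one fixed binary target, over an exponential range.

**Proposition 4.** *For every $0<\varepsilon<1/4$ there are a regular language $L\subseteq\{\#,a\}^*$, constants $m_0$ and $T_0$, and distributions $P'_\ell$ on words of length $O(\ell)$ with the following property. If $m_0\le m\le2^{\ell/3}$ and $T\ge T_0$, then with probability at least $1-\varepsilon$, on a sample of $m$ examples,*

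- *every run has error at least $1/4-\varepsilon$, and*
- *the fair vote of $T$ random runs has error $0$.*

*Proof.* Choose $k=2d+1$ with $d/(2k)\ge1/4-\varepsilon/2$. Let $\Gamma=(\mathbb Z_k\times\{\pm1\})\cup\{0,1\}$. The automaton $A_h$ has an initial state, an accepting state and a rejecting state. The last two loop on $0$ and $1$. If $j-h\in\{0,\dots,d\}$ modulo $k$, the letter $(j,y)$ leads from the initial state to the state with answer $y$, and we say that $A_h$ *covers* $j$. All other transitions are undefined.

Build the frame with $r=t$. For $\xi\in\{0,1\}^*$ put
$$w(j,y,\xi)=u\,a\,\mathrm{ev}((j,y)\xi).$$
Let $L$ consist of the positive words of $D_0$ and all the words $w(j,+1,\xi)$. It is regular and does not depend on $\ell$. The distribution $P'_\ell$ draws a uniform word of $D_0$ with probability $\varepsilon$. Otherwise it draws $w(j,y,\xi)$ with $j$, $y$ and $\xi\in\{0,1\}^\ell$ uniform and independent.

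Take $m_0\ge3/\varepsilon$ large enough that, with probability at least $1-\varepsilon/3$, the sample contains $D_0$ and at least one other word. Two of the drawn strings $\xi$ coincide with probability at most $m^22^{-\ell}\le1/m_0\le\varepsilon/3$. Assume that the first event holds and that the strings are distinct.

1. By Proposition 1, every run builds the frame. The only blue state is then $(0,a)$. Suppose it is settled with target $i$.

   If $A_{h(i)}$ covers $j$, then $w(j,y,\xi)$ is read completely and reaches a state with label $y$. Otherwise the code of $(j,y)$ takes it to the state $0$. The next code is $[\xi_1]=\#^{os}a$ with $0<os<N$, so the word stops at an unsettled $a$-transition of the tail. Its position then determines $\xi$.

   So every target $i$ is consistent. Every run makes such a merge, and in a random run $h(i)$ is uniform.

2. The automaton $A_{h(i)}$ leaves $d$ values of $j$ uncovered. For these, $w(j,+1,\xi)$ and $w(j,-1,\xi)$ reach the state $0$ with the same unread suffix. They receive the same answer however the run continues. The error is therefore at least $(1-\varepsilon)d/(2k)\ge1/4-\varepsilon$.

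3. Settled transitions and labels never change. So the output is right on $D_0$ and on all words whose $j$ is covered. A random run covers a given $j$ with probability $(d+1)/k>1/2$. For $T_0$ large, Hoeffding's inequality shows that, with probability at least $1-\varepsilon/3$, each of the $k$ values is covered by a majority of the team. The fair vote then has error $0$. ∎

## 7 Conclusions

The vote of a team cannot in general be replaced by a better score, by a search over merging orders, or by choosing the smallest member. It can learn from polynomially many examples where every *DFA* of subexponential size is about as good as a coin toss. In our construction each training example biases one transition, a test word uses that transition in a small fraction of the members, and the vote adds up these biases.

The proofs rely on specially encoded data, and Proposition 3 covers only the stated range of sample sizes. We have not shown that this mechanism causes the gains measured in [4]. It remains open whether a separation of the same strength holds for uniformly random words, or for all sample sizes beyond some polynomial.

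## References

1. Breiman, L.: Some infinity theory for predictor ensembles. Technical report, Statistics Department, University of California, Berkeley (2000)
2. Dumitru, R.C., Yoshinaka, R., Shinohara, A.: Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621 (2026)
3. García, P., López, D., Vázquez de Parga, M.: Polynomial characteristic sets for DFA identification. *Theoretical Computer Science* 448, 41–46 (2012)
4. García, P., Vázquez de Parga, M., López, D., Ruiz, J.: Learning automata teams. In: ICGI 2010. LNCS (LNAI), vol. 6339, pp. 52–65. Springer (2010)
5. Gold, E.M.: Complexity of automaton identification from given data. *Information and Control* 37, 302–320 (1978)
6. Hennie, F.C.: Fault detecting experiments for sequential circuits. In: Fifth Annual Symposium on Switching Circuit Theory and Logical Design, pp. 95–110 (1964)
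7. de la Higuera, C., Oncina, J., Vidal, E.: Identification of DFA: data-dependent versus data-independent algorithms. In: ICGI 1996. LNCS (LNAI), vol. 1147, pp. 313–325. Springer (1996)
8. Kontorovich, L., Nadler, B.: Universal kernel-based learning with applications to regular languages. *Journal of Machine Learning Research* 10, 1095–1129 (2009)
9. Kremer, I., Nisan, N., Ron, D.: On randomized one-round communication complexity. *Computational Complexity* 8, 21–49 (1999)
10. Lang, K.J., Pearlmutter, B.A., Price, R.A.: Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm. In: ICGI 1998. LNCS (LNAI), vol. 1433, pp. 1–12. Springer (1998)
11. Oncina, J., García, P.: Inferring regular languages in polynomial updated time. In: *Pattern Recognition and Image Analysis*, pp. 49–61. World Scientific (1992)
12. Schapire, R.E.: The strength of weak learnability. *Machine Learning* 5, 197–227 (1990)
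13. Servedio, R.A.: On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm. In: COLT 1999, pp. 296–307 (1999)
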